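# A 5/4 Power Law for Random Approximation Errors in Learning Two-Player Games

Claude

*Autonomous unpublished manuscript*

Value-based learning methods back up values that a function approximator has disturbed. Thrun and Schwartz modeled the disturbance as random noise and asked how much of it learning can tolerate. We answer this question, up to logarithmic factors, for synchronous minimax Q-Learning with a constant learning rate $\alpha$ bounded away from 1. We assume errors of size at most $\varepsilon$ that are independent and identically distributed across sweeps, with arbitrary dependence within a sweep. With $H=1/(1-\gamma)$, the worst-case long-run expected loss of the greedy policy, over games with polynomially many states, is of order $\varepsilon H+\varepsilon\sqrt{\alpha}\,H^{5/4}$. The first term is the familiar bias of the backup. The second comes from a different effect, which occurs even when every backup is unbiased: random errors can serve as clocks, with which a minimax backup undoes the smoothing that the learning rate provides. The lower bound holds for large $H$ and uses errors that are shared between states.

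## 1 Introduction

Reinforcement learning in large domains relies on approximate value functions, and the errors of one update become the input of the next. Thrun and Schwartz [15], motivated in part by experience with chess, observed that the max operator turns zero-mean errors into systematic overestimation. They argued that the approximator's error must therefore be inversely proportional to the horizon. Their observation led to a family of bias corrections, of which Double Q-Learning [16] is the best known. Their analysis gives conditions for failure only. It does not say what accuracy is sufficient, and they note that mutually dependent errors, which generalization normally produces, are hard to analyze.

The available guarantees are much weaker than their estimate. Let $H=1/(1-\gamma)$ be the horizon for the discount factor $\gamma$. Under arbitrary errors of size $\varepsilon$, value iteration can lose an amount of order $\varepsilon H^2$, and never more, in decision tasks [2] and in zero-sum games [11]. With a learning rate $\alpha<1$ the update becomes a Krasnosel'skii–Mann iteration. Cominetti, Soto and Vaisman [5] analyzed such iterations, and Bravo, Cominetti and Pavez-Signé [4] allowed for errors. For fixed $\alpha$, the latter estimate yields a loss of order $\varepsilon H^{3/2}$.

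The analyses of random errors in the maximum norm [3, 6] reduce to this estimate and inherit its exponent. In the Euclidean norm, by contrast, noise accumulates in the fixed-point residual only logarithmically [14]. Better guarantees are also known for modified algorithms, which average the errors over all iterations [1] or return non-stationary policies [12].

In this paper we determine the exponent for the unmodified algorithm in two-player games. For a fixed learning rate below 1, and bounded errors that are independent and identically distributed (i.i.d.) across sweeps, it is $5/4$. The upper bound holds in every finite game. It is logarithmic in the number of states and does not depend on the number of moves. Its proof combines the method of [3, 4, 5] with a concentration inequality.

The main contribution is the matching lower bound. We construct a deterministic game of polynomial size in which additive, symmetric errors keep the learned values oscillating rapidly. Each backup is exactly unbiased, so this source of failure is distinct from the one identified in [15].

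## 2 The Oscillation Phenomenon

Consider a finite zero-sum game [13] with $N$ states. In state $s$ the learner chooses a move $a$ and the opponent chooses a reply $b$. The learner receives $r(s,a,b)$, and play continues in a possibly random state $s'$. The value $V^*$ is the fixed point of

$$(TV)(s)=\max_a\min_b\ \big\{r(s,a,b)+\gamma E[V(s')]\big\}.$$

Ordinary decision tasks are games with only one reply to each move. All norms below are maximum norms.

A *greedy* policy $\pi$ for $V$ chooses a maximizing move in each state. Let $V^\pi$ be its value against a best response, and put $\mathrm{loss}(V)=\|V^*-V^\pi\|$. Both $V^*$ and $V^\pi$ are fixed points of $\gamma$-contractions that map $V$ to $TV$. Hence, as in [17],

$$\mathrm{loss}(V)\le 2H\,\|TV-V\|. \tag{1}$$

Following [15], we assume that in sweep $k$ each Q-value is read with an error $Y_k(s,a,b)$:

$$(T_kV)(s)=\max_a\min_b\ \big\{r(s,a,b)+\gamma E[V(s')]+Y_k(s,a,b)\big\},$$

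$$V_k=(1-\alpha)V_{k-1}+\alpha\,T_kV_{k-1}. \tag{2}$$

This is synchronous minimax Q-Learning [8] with expected transitions, written in terms of state values by means of $Q_k=r+\gamma E[V_k(s')]$.

Unless stated otherwise, the arrays $Y_1,Y_2,\dots$ are i.i.d., with zero-mean entries in $[-\varepsilon,\varepsilon]$. Entries of the same array may depend on each other in any way. The *bias* of a backup is

$$\mu=\sup_V\|E[T_kV]-TV\|\le\varepsilon .$$

This is the quantity studied in [15]. We call the errors *state-wise* if $Y_k(s,a,b)$ does not depend on $a$ and $b$. Such errors are simply added to $TV$, so $\mu=0$.

The update (2) contracts by the factor $1-\alpha/H$, so it approaches a unique stationary process. The learning rate averages the errors over about $1/\alpha$ sweeps, which we call one unit of time. This reduces them to the level

$$\zeta=\varepsilon\sqrt{2\alpha\ln(2N)} .$$

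**Lemma.** *The stationary process satisfies $E\|V_k-V^*\|\le(\mu+\zeta)H$ and $E\|V_k-E[V_k]\|\le\zeta\sqrt H$.*

The values thus fluctuate by at most about $\zeta\sqrt H$. What matters for the policy is how *fast* they fluctuate. If the value of moving on is falling, then the value of waiting, which lags behind, looks better. A greedy policy that waits once waits forever.

The following informal picture explains the exponent. Averaging over one unit of time removes a fraction of about $\omega^2$ from an oscillation of frequency $\omega$. Noise should therefore build up an amplitude of only $\zeta/\omega$, and a rate of change of only $\zeta$.

However, averaging damps an oscillation only because it blends values from different times. A backup that knew how much time had passed could turn the phase back. The update (2) contains no clock, but random errors can provide clocks: an occasional large excursion charges a value, which then decays in a predictable way. Such clocks can control corrections of size about $\zeta$. They can therefore protect an oscillation of amplitude $A$ as long as $A\omega^2\le\zeta$. With $A=\zeta\sqrt H$ this permits $\omega=H^{-1/4}$ and a rate of change of $\zeta H^{1/4}$.

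## 3 Bounds for the Expected Loss

We now make this picture precise. The proofs of the Lemma and of all results below are in the Appendix. The symbols $c$, $C$ and $H_0$ denote positive absolute constants.

**Theorem 1.** *For every game, every i.i.d. error sequence as above, every $0<\alpha<1$ and every $k$,*

$$E[\mathrm{loss}(V_k)]\ \le\ 2\mu H+\frac{26\,\varepsilon\sqrt{\alpha\ln(2N)}}{1-\alpha}\,H^{5/4}+4He^{-\alpha k/H}\big(\|V_0-V^*\|+\varepsilon H\big).$$

Apart from (1), the proof uses only that the $T_k$ are i.i.d. $\gamma$-contractions within distance $\varepsilon$ of $T$. It therefore also covers simultaneous moves.

**Theorem 2.** *Let $H\ge H_0$, $0<\alpha\le1$ and $\varepsilon>0$. There is a deterministic game with at most $H$ states and polynomially many moves, together with i.i.d. symmetric state-wise errors with values in $\{0,\pm\varepsilon\}$, such that the following holds. For every $V_0$ and all sufficiently large $k$, with probability at least $1/12$,*

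$$\mathrm{loss}(V_k)\ \ge\ c\,\frac{\varepsilon\sqrt\alpha\,H^{5/4}}{\ln^3H}.$$

Together the two theorems determine the dependence on all three parameters.

**Corollary.** *Let $H\ge H_0$ and $0<\alpha<1$. Let $\mathcal L$ be the supremum of $\limsup_kE[\mathrm{loss}(V_k)]$ over all games with at most $H$ states and all i.i.d. error sequences as above. Then*

$$c\,\varepsilon\Big(H+\frac{\sqrt\alpha\,H^{5/4}}{\ln^3H}\Big)\ \le\ \mathcal L\ \le\ C\,\varepsilon\Big(H+\frac{\sqrt{\alpha\ln H}\,H^{5/4}}{1-\alpha}\Big).$$

*For state-wise errors the same bounds hold without the terms $\varepsilon H$.*

Theorem 1 requires identically distributed errors. It cannot be derived from independence and zero mean alone.

**Theorem 3.** *Let $H\ge H_0$ and $\alpha=1/2$. There is a one-player task with $O(\sqrt H)$ states, together with symmetric errors bounded by $\varepsilon$ that are independent across sweeps but not identically distributed, such that $\limsup_kE[\mathrm{loss}(V_k)]\ge c\,\varepsilon H^{3/2}$.*

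Table 1: Order of the worst-case loss in games, ignoring logarithmic factors.

| Errors | Learning rate | Loss | Source |
|---|---|---|---|
| arbitrary | $1$ | $\varepsilon H^2$ | [2, 11] |
| independent, zero mean | $1/2$ | $\varepsilon H^{3/2}$ | [4], Theorem 3 |
| i.i.d., zero mean | $\alpha\le1/2$ | $\varepsilon H+\varepsilon\sqrt\alpha H^{5/4}$ | Corollary |
| i.i.d., zero mean, state-wise | $\alpha\le1/2$ | $\varepsilon\sqrt\alpha H^{5/4}$ | Corollary |

## 4 A Worst-Case Game

This section defines the game of Theorem 2. We first describe a process that we want the learned values to follow, and then choose moves and rewards that make them follow it.

Rewards, errors and values can be multiplied by a common factor, so we work in convenient units and rescale at the end. Put

$$\beta=1-\alpha,\qquad M=\lceil C_1\ln H\rceil,\qquad \kappa=C_2M^3,\qquad \nu=\alpha/M,\qquad \omega=H^{-1/4},$$

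where $C_1$ and $C_2$ are large absolute constants. The weights $p_l=\alpha\beta^{l-1}$, $l\ge1$, satisfy $\sum p_l=1$ and $\sum p_l\,\alpha l=1$.

**Clocks.** Let $\eta_k^h$ ($k\in\mathbb Z$, $0\le h\le M$) be independent random signs. Write $[w]$ for $w$ clipped to $[0,1]$. Take the stationary solutions of

$$\begin{aligned}
w^h_k&=(1-\nu)w^h_{k-1}+\sqrt\nu\,\eta^h_k &&(0\le h\le M),\\
u^h_k&=(1-\nu)u^h_{k-1}+\nu[w^h_{k-1}] &&(1\le h\le M),\\
v^h_k&=\beta v^h_{k-1}+\alpha[w^h_{k-1}] &&(1\le h\le M).
\end{aligned}$$

While $w^h\le0$, the clock $u^h$ decays deterministically. The variable $v^h$ records whether it has recently been disturbed.

Collect these variables in a vector of *registers* $y=(2\kappa w^h,\ \kappa u^h,\ \kappa v^h)_h$. Then

$$y_k=\beta y_{k-1}+\alpha\big(\Gamma(y_{k-1})+\xi_k\big).$$

The three kinds of components of $\Gamma$ are

$$2\kappa\big(1-\tfrac1M\big)w^h,\qquad \kappa\big((1-\tfrac1M)u^h+\tfrac1M[w^h]\big),\qquad \kappa[w^h].$$

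Each depends on at most two registers and is $(1-\frac1{2M})$-Lipschitz in $y$. The vector $\xi_k$ equals $2\kappa\eta_k^h/\sqrt{\alpha M}$ on the register of $w^h$, and zero on the $u$- and $v$-registers.

The *reading* of a clock is

$$\tau(u)=M+\alpha\,\frac{\ln(3/\bar u)}{\ln\frac1{1-\nu}},$$

where $\bar u$ is $u$ clipped to $[\frac1{20},3]$. The function $\tau$ has values in $[M,6M]$ and is $20M$-Lipschitz. When both arguments lie in $[\frac1{20},3]$,

$$\tau\big((1-\nu)^{-l}u\big)=\tau(u)-\alpha l. \tag{3}$$

**The oscillation.** Let $x_k$ be the stationary complex solution of

$$x_k=e^{i\omega\alpha}(\beta x_{k-1}+\alpha z_{k-1}),\qquad z_k=\gamma^2x_k+w^0_k/M .$$

Thus

$$x_k=\sum_{l\ge1}p_l\,e^{i\omega\alpha l}z_{k-l}. \tag{4}$$

For an angle $\varphi$ and an integer $n$, define

$$\psi_{\varphi,n}(z,t)=\mathrm{median}\Big\{\mathrm{Re}(e^{i\varphi}z)-120M^2,\ \ \mathrm{Re}(e^{i(\varphi-\omega t)}z)-nt,\ \ \mathrm{Re}(e^{i\varphi}z)+120M^2\Big\}.$$

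The middle entry turns the phase back according to the reading $t$. For a suitable $n$, the term $nt$ cancels most of the resulting change in value. The outer entries limit the influence that a clock can have.

**States and errors.** A state is a tuple $s=(\varphi,n,h,j,\sigma)$, where

- $\varphi$ is one of $J=\lceil3\sqrt H\rceil$ equally spaced angles, including 0,
- $n$ is an integer with $|n|\le H^{1/4}+1$,
- $h\in\{1,\dots,M\}$ is a clock, $j$ is a register, and $\sigma=\pm1$.

There are $O(H^{3/4}\ln^2H)$ states. The error in state $s$ is $Y_k(s)=\sigma\xi_k(j)$. The *intended backup* and the *intended value* of $s$ are

$$G_s(x,y)=\psi_{\varphi,n}\big(\gamma^2x+w^0/M,\ \tau(u^h)\big)+\sigma\Gamma_j(y),$$

$$W_k(s)=\sum_{l\ge1}p_l\,\psi_{\varphi,n}\big(z_{k-l},\tau(u^h_{k-l})\big)+\sigma y_k(j).$$

By construction,

$$W_k=\beta W_{k-1}+\alpha\big(G(x_{k-1},y_{k-1})+Y_k\big). \tag{5}$$

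**Moves.** We want $TW_k\approx G(x_k,y_k)$. To this end the learner makes a claim about $(x_k,y_k)$, and the opponent challenges it. This is a localized form of McShane's extension formula [10]. Representations of operators as games by such formulas go back to [7].

A *claim* in state $s$ consists of

- a clock $h^*$,
- a complex number $\hat x$ with $|\hat x|\le\sqrt H$,
- values $\hat y(j)\in[-2\kappa M,2\kappa M]$ for the registers $j$ in a set $I$.

The set $I$ consists of the registers on which $G_s$ depends and those of $u^{h^*}$ and $v^{h^*}$, so $|I|\le6$. The numbers $\mathrm{Re}\,\hat x$, $\mathrm{Im}\,\hat x$ and $\hat y(j)$ are multiples of $H^{-3}$. The claimed value $\hat u$ of $u^{h^*}$ must lie in $[\frac1{20},1]$, and the claimed value of $v^{h^*}$ must be 0. Write $\hat t=\tau(\hat u)$.

A *challenge* consists of a new angle $\varphi$, a register $j\in I$ and a sign $\sigma$. Put $R=e^{i(\varphi-\omega\hat t)}$, and let $n$ be an integer nearest to $\omega\,\mathrm{Im}(R\hat x)$. Play moves to $s'=(\varphi,n,h^*,j,\sigma)$, and the reward is

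$$G_s(\hat x,\hat y)-\gamma\hat W,\qquad\text{where}\quad \hat W=\mathrm{Re}(R\hat x)-n(\hat t-1)+\sigma\hat y(j).$$

The number $\hat W$ is the value that the claim predicts for $s'$. There are polynomially many moves, and the rewards are $O(\sqrt H)$.

**The start state.** Finally we add an error-free state $o$, modeled on the standard worst-case example for value iteration [2]. Here the learner may *wait*, receiving $-g$ and staying in $o$. Or it may *enter*, receiving 0 and moving to a fixed state $s_0$ whose angle is 0. We take $g=\omega A/4$, where $A^2=\mathrm{Var}(\mathrm{Im}\,x_k)$.

## 5 Discussion

We have determined, up to logarithmic factors, how much bounded i.i.d. approximation errors can cost minimax Q-Learning with a constant learning rate bounded away from 1. The results have several consequences.

- Bias accounts for the worst-case loss only when $\alpha$ is at most about $H^{-1/2}$. For larger learning rates, oscillation dominates.
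- Unbiased backups do not ensure a loss linear in the horizon, since $\mu=0$ in Theorem 2.
- The policy can be much worse than the values. In Theorem 2 the expected error of the values is at most $\zeta H$, while the loss is larger by almost a factor $H^{1/4}$.
- An error distribution that changes during learning can be more harmful than a fixed one of the same size. At $\alpha=1/2$ the exponent rises from $5/4$ to $3/2$.
- The results also apply to robust decision tasks, in which the opponent selects the reward and the transition from a finite set of possibilities for each action.

The analysis has limitations. It assumes synchronous sweeps and errors that do not depend on the current values. The errors in Theorem 2 are shared between states, as if $O(\ln H)$ weights of a linear approximator were noisy. We do not know the exponent for games in which all entries have independent errors, as assumed in [15]. Theorem 2 uses both players, so it gives no lower bound for one-player tasks. It also does not apply to decreasing learning rates or to modified algorithms such as [1, 12]. Finally, the game is built for the purpose and $H_0$ is very large. The theorem limits what can be guaranteed, and does not show that the effect is common in practice.

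## Appendix: Proofs

We use the Azuma–Hoeffding inequality in the following form [9]. Let $S$ be a sum of martingale differences that, given the past, lie in intervals of lengths $2c_l$. Put $\Sigma=\sum c_l^2$. Then $E[e^{\lambda S}]\le e^{\lambda^2\Sigma/2}$, and the partial sums exceed $t$ in absolute value with probability at most $2e^{-t^2/(2\Sigma)}$. In particular, the largest absolute value among $N$ such sums has expectation at most $\sqrt{2\Sigma\ln(2N)}$.

Throughout, $\beta=1-\alpha$ and $p_l=\alpha\beta^{l-1}$.

**Lemma.** Extend the errors to an i.i.d. sequence indexed by $\mathbb Z$. Each update contracts by $1-\alpha/H$ and preserves the ball of radius $\varepsilon H$ around $V^*$. Starting at ever earlier times therefore gives a stationary solution in this ball.

Replacing $Y_{k-l}$ by another array changes $V_k$ by at most $2\alpha\varepsilon(1-\alpha/H)^l$. The Doob martingale of each coordinate of $V_k$ thus has $\Sigma\le\alpha\varepsilon^2H$. This proves the second claim.

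Let $\bar TV=E[T_kV]$, which is a $\gamma$-contraction. As in [3], separate the averaged noise:

$$Z_k=\sum_{l\ge1}p_l\,(T_{k-l+1}-\bar T)V_{k-l},\qquad U_k=V_k-Z_k=\sum_{l\ge1}p_l\,\bar TV_{k-l}. \tag{6}$$

Each coordinate of $Z_k$ is a martingale sum with $\Sigma\le\alpha\varepsilon^2$, so $E\|Z_k\|\le\zeta$. Since $\|\bar TV-V^*\|\le\mu+\gamma\|V-V^*\|$, stationarity and (6) give

$$E\|V_k-V^*\|\le\zeta+\mu+\gamma E\|V_k-V^*\| .$$

This proves the first claim. □

**Theorem 1.** We first treat the stationary process, using a stationary version of the recursion in [4, 5]. Put $d(j)=E\|U_k-U_{k-j}\|$. By the Lemma,

$$d(j)\le2\zeta\sqrt H+2\zeta\le4\zeta\sqrt H .$$

By (6),

$$U_k-U_{k-j}=\sum_{l\le j}p_l\,(\bar TV_{k-l}-U_{k-j})=\sum_{l\le j}\sum_{l'\ge1}p_lp_{l'}\,(\bar TV_{k-l}-\bar TV_{k-j-l'}).$$

Hence

$$d(j)\le\sum_{l\le j}\sum_{l'\ge1}p_lp_{l'}\,d(j-l+l')+2\zeta(1-\beta^j). \tag{7}$$

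Consider the following Markov chain. From $j\ge1$, draw $l$ and $l'$ independently with law $p$. Move to $j'=j-l+l'$ if $l\le j$, and to $j'=0$ otherwise.

The law $p$ is geometric with variance $\beta/\alpha^2$. Given $l>j$, the excess $l-j$ again has law $p$. Therefore

$$E[j']=j,\qquad E[j'^2]=j^2+\frac{2\beta}{\alpha^2}(1-\beta^j).$$

Together with (7) and $d(0)=0$, this shows that $d(j)+\zeta\alpha^2j^2/\beta$ is a submartingale along the chain.

Start at $j=1$ and stop on leaving $\{1,\dots,L\}$, where $L=\lceil H^{1/4}/\alpha\rceil$. The stopping time is almost surely finite. On an upward exit, the position is $L$ plus a variable with law $p$. The stopped chain is thus dominated by a square-integrable variable, and optional stopping applies.

Since the chain is a martingale, an upward exit has probability $1/(L+1/\alpha)$. Given such an exit, the second moment of the position is at most $(L+1/\alpha)(L+2/\alpha)$. Consequently,

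$$\frac{d(1)}\alpha\le\frac{4\zeta\sqrt H}{\alpha L+1}+\frac{\zeta(\alpha L+2)}\beta\le\frac{8\zeta H^{1/4}}\beta .$$

Now $\bar TV_k-V_k=(U_{k+1}-U_k)/\alpha-Z_k$, so

$$E\|TV_k-V_k\|\le\mu+9\zeta H^{1/4}/\beta .$$

The process started at $V_0$ is within $e^{-\alpha k/H}(\|V_0-V^*\|+\varepsilon H)$ of the stationary one, and $V\mapsto TV-V$ is 2-Lipschitz. The theorem follows from (1), because $18\sqrt2<26$. □

**Theorem 2.** We use the game of Section 4. All estimates hold for sufficiently large $H$, uniformly in $\alpha\in(0,1]$. Put $m=\lceil1/\nu\rceil$. Then

$$\beta^m\le e^{-M},\qquad \alpha m\le M+1,\qquad e\le(1-\nu)^{-m}\le3 .$$

*Step 1: The size of the oscillation.* With $\lambda=e^{i\omega\alpha}(1-\alpha(1-\gamma^2))$ we have $x_k=\lambda x_{k-1}+e^{i\omega\alpha}\nu w^0_{k-1}$. Thus

$$x_k=\Lambda\sqrt\nu\sum_{l\ge1}\big(\lambda^l-(1-\nu)^l\big)\eta^0_{k-l},\qquad \Lambda=\frac{e^{i\omega\alpha}\nu}{\lambda-1+\nu}.$$

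Here $\Lambda=1+o(1)$, since $|\lambda-1|\le2\alpha\omega=o(\nu)$. Moreover,

$$\nu\sum_l|\lambda|^{2l}=(1+o(1))\frac H{4M},\qquad \nu\Big|\sum_l\lambda^{2l}\Big|=O\Big(\frac1{M\omega}\Big),\qquad \nu\sum_l(1-\nu)^{2l}\le1 .$$

Using $2(\mathrm{Im}\,q)^2=|q|^2-\mathrm{Re}(q^2)$, we obtain

$$E|x_k|^2=(1+o(1))\frac H{4M},\qquad A^2=(1+o(1))\frac H{8M}. \tag{8}$$

A weighted sum of random signs is symmetric, and its fourth moment is at most three times its squared variance. The Paley–Zygmund inequality therefore gives

$$Prob[\mathrm{Im}\,x_k\ge A/2]\ge3/32. \tag{9}$$

*Step 2: Good sweeps.* Call sweep $k$ *good* if

1. $|w^h_t|\le M$ for all $h$ and all $t\in[k-m,k]$,
2. $|x_k|\le\sqrt H$,
3. $\sum_{l>m}p_l|z_{k-l}|\le H^{-3}$,
4. some clock $h$ has $u^h_k\ge0.07$ and $v^h_k\le e^{-M}$.

On $[k-m,k]$, the quantity $|w^h_t|$ is at most $|w^h_{k-m}|$ plus the absolute value of a martingale with increments bounded by $3\sqrt\nu$. Condition 1 therefore fails with probability at most $CMe^{-cM^2}$. By (8) and Hoeffding's inequality, condition 2 fails with probability at most $Ce^{-cM}$. By Markov's inequality, condition 3 fails with probability at most $H^4e^{-M}$.

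For condition 4 it suffices that $w^h\ge1$ on $[k-3m,k-2m]$ and $w^h\le0$ on $[k-m,k]$. In that case $v_k^h\le\beta^m$ and

$$u^h_k\ge(1-\nu)^{2m}\big(1-(1-\nu)^m\big)\ge\tfrac19(1-1/e)>0.07 .$$

By Chebyshev's inequality, $|w^h_{k-4m}|\le2$ with probability at least $3/4$. The part of $w^h$ generated by later signs is independent of this event. Measure time from $k-4m$ in units of $1/\nu$. As $\nu\to0$, Donsker's theorem shows that this part converges in law to an Ornstein–Uhlenbeck process started at 0. With positive probability, that process exceeds 3 on $[0.9,2.1]$ and is below $-2$ on $[2.9,4.1]$. This is an open condition on paths.

Since $\nu\le1/M$, each clock satisfies condition 4 with probability at least an absolute constant. The $M$ clocks are independent, so condition 4 fails with probability at most $e^{-cM}$. We fix $C_1$ so large that $e^{-M}\le H^{-12}$ and each sweep is good with probability at least $1-H^{-7}$.

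Let $k$ be good. Running the recursion for $x$ backwards gives

$$|x_t|\le|\lambda|^{-m}(\sqrt H+\alpha m)=(1+o(1))\sqrt H\qquad(k-m\le t\le k).$$

On this interval, therefore, $|z_t-x_t|\le2$, and successive values of $x_t$ differ by at most $3\alpha H^{1/4}$. Hence

$$|z_{k-l}|\le2\sqrt H,\qquad \omega|z_{k-l}-x_k|\le4M\qquad(0\le l\le m). \tag{10}$$

*Step 3: Properties of $\psi$.* As a median of 1-Lipschitz functions, $\psi_{\varphi,n}$ is 1-Lipschitz in $z$. It equals $\mathrm{Re}(e^{i\varphi}z)$ plus the function

$$f(t)=\mathrm{Re}\big(e^{i\varphi}(e^{-i\omega t}-1)z\big)-nt$$

clipped to $[-120M^2,120M^2]$. For $|z|\le2\sqrt H$,

$$f(0)=0,\qquad f'(t)=\omega\,\mathrm{Im}(e^{i(\varphi-\omega t)}z)-n,\qquad |f''|\le2 .$$

For such $z$ this has two consequences.

(a) The function $\psi_{\varphi,n}(z,\cdot)$ is $126M$-Lipschitz on $[M,6M]$. Indeed, wherever $f$ is not clipped, Taylor's formula gives $|f'(t)|\le|f(t)|/t+t\le126M$. Hence $u\mapsto\psi_{\varphi,n}(z,\tau(u))$ is $2520M^2$-Lipschitz.

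(b) Suppose $|f'(\hat t)|\le4M+2$ for some $\hat t\in[M,6M]$. Then $|f'|\le20M$ on $[0,6M]$, so no clipping occurs there. On this interval $\psi_{\varphi,n}(z,t)=\mathrm{Re}(e^{i(\varphi-\omega t)}z)-nt$.

*Step 4: What a challenge reveals.* Let $k$ be good. Take any claim, and put $\Delta=\max_{j\in I}|y_k(j)-\hat y(j)|$. Take any challenge with $|\mathrm{Im}(R(x_k-\hat x))|\le3$. We show that, for $C_2$ large enough,

$$\Big|W_k(s')-\hat W-\mathrm{Re}\big(R(x_k-\hat x)\big)-\sigma\big(y_k(j)-\hat y(j)\big)\Big|\le\frac\Delta{10M}+CH^{-3}. \tag{11}$$

Drop the index $h^*$. For $l\le m$, the recursion for $u$ gives

$$\big|u_{k-l}-(1-\nu)^{-l}\hat u\big|\le3\Big(|u_k-\hat u|+\nu\sum_{t=1}^l[w_{k-t}]\Big).$$

We have $v_k=\sum_tp_t[w_{k-t}]$, and the claimed value of $v_k$ is 0. Also $\nu\sum_{l\ge t}p_l\le p_t$. It follows that

$$\sum_{l\le m}p_l\,\big|u_{k-l}-(1-\nu)^{-l}\hat u\big|\le3\big(|u_k-\hat u|+v_k\big)\le6\Delta/\kappa .$$

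By (3) and (a), we may replace $\tau(u_{k-l})$ by $\hat t-\alpha l\in[M,6M]$ in the first $m$ terms of $W_k(s')$. The total change is at most $15120M^2\Delta/\kappa$, which is at most $\Delta/(10M)$.

For $z=z_{k-l}$ with $l\le m$, the choice of $n$ and (10) give

$$|f'(\hat t)|\le\omega|z_{k-l}-x_k|+\omega\,|\mathrm{Im}(R(x_k-\hat x))|+\tfrac12\le4M+2 .$$

By (b), the first $m$ terms now agree with those of the series

$$\sum_{l\ge1}p_l\Big(\mathrm{Re}\big(Re^{i\omega\alpha l}z_{k-l}\big)-n(\hat t-\alpha l)\Big)\ \overset{(4)}=\ \mathrm{Re}(Rx_k)-n(\hat t-1).$$

In either series, the terms with $l>m$ contribute at most $H^{-3}+Ce^{-M}M^2H^{1/4}$, by condition 3. This proves (11).

*Step 5: The backup has the intended value.* We show that in a good sweep, for every $s\ne o$,

$$|(TW_k)(s)-G_s(x_k,y_k)|\le CH^{-3}. \tag{12}$$

The payoff of a claim and a challenge in this backup is $G_s(\hat x,\hat y)+\gamma(W_k(s')-\hat W)$. By Step 3 and the Lipschitz bound on $\Gamma$,

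$$\begin{aligned}|G_s(\hat x,\hat y)-G_s(x_k,y_k)|&\le\gamma^2|x_k-\hat x|+\Big(1-\frac1{2M}+\frac{2521M^2}\kappa\Big)\Delta\\&\le\gamma^2|x_k-\hat x|+\Big(1-\frac4{10M}\Big)\Delta .\end{aligned} \tag{13}$$

For the lower bound in (12), the learner names a clock from condition 4. It claims the true values rounded toward zero, and claims 0 for $v^{h^*}$. This claim is admissible, and both $|x_k-\hat x|$ and $\Delta$ are $O(H^{-3})$. Thus (11) applies to every challenge. With (13), it shows that every payoff is at least $G_s(x_k,y_k)-CH^{-3}$.

For the upper bound, take any claim. The opponent chooses $j$ and $\sigma$ with $\sigma(y_k(j)-\hat y(j))=-\Delta$. It chooses $\varphi$ so that $R(x_k-\hat x)$ lies within angle $\pi/J$ of the negative real axis. Then

$$|\mathrm{Im}(R(x_k-\hat x))|\le2\pi\sqrt H/J\le3,\qquad \cos(\pi/J)\ge\gamma .$$

By (11),

$$\gamma\big(W_k(s')-\hat W\big)\le-\gamma^2|x_k-\hat x|-\gamma\Big(1-\frac1{10M}\Big)\Delta+CH^{-3}.$$

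Add (13). The terms in $|x_k-\hat x|$ cancel, and the coefficient of $\Delta$ is at most $\frac1H-\frac3{10M}<0$. The payoff is therefore at most $G_s(x_k,y_k)+CH^{-3}$, which proves (12).

*Step 6: Learning follows the intended values.* The states other than $o$ form a closed set, and in this step norms refer to that set. Put $D_k=\|TW_k-G(x_k,y_k)\|$.

Rewards are $O(\sqrt H)$, and $|\psi(z,t)|\le|z|+120M^2$. With (8), this gives $E[D_k^2]\le CH$. By (12), Step 2 and the Cauchy–Schwarz inequality, $E[D_k]\le CH^{-3}$. Subtracting (5) from (2) yields

$$\|V_k-W_k\|\le(1-\alpha/H)\|V_{k-1}-W_{k-1}\|+\alpha D_{k-1}.$$

Therefore

$$\limsup_kE\|V_k-W_k\|\le CH^{-2}. \tag{14}$$

*Step 7: The greedy policy waits.* Write $O_1(q)$ for a random term whose expected absolute value is at most $Cq$.

We have $E|z_t-x_t|\le1$ and $x_t=e^{i\omega\alpha}\big(x_{t-1}+\alpha(z_{t-1}-x_{t-1})\big)$. Hence $z_{k-l}=e^{-i\omega\alpha l}x_k+O_1(1+\alpha l)$. Since $\omega^2E|x_k|\le1$, expanding the exponential gives

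$$\mathrm{Re}\,z_{k-l}=\mathrm{Re}\,x_k+\omega\alpha l\ \mathrm{Im}\,x_k+O_1\big((1+\alpha l)^2\big).$$

The angle of $s_0$ is 0, so $W_k(s_0)=\sum_lp_l\,\mathrm{Re}\,z_{k-l}+O_1(\kappa)$. Using $\sum p_l\alpha l=1$ and $\sum p_l(\alpha l)^2\le2$, we obtain

$$W_k(s_0)=\mathrm{Re}\,x_k+\omega\,\mathrm{Im}\,x_k+O_1(\kappa),$$

$$\sum_lp_lW_{k-l}(s_0)=\mathrm{Re}\,x_k+2\omega\,\mathrm{Im}\,x_k+O_1(\kappa).$$

Entering is always possible, so

$$V_k(o)\ge\beta^kV_0(o)+\gamma\sum_{l\le k}p_lV_{k-l}(s_0).$$

Together with (14) and $(1-\gamma)E|x_k|\le1$, this shows that for all large $k$

$$V_k(o)-V_k(s_0)\ge\omega\,\mathrm{Im}\,x_k+O_1(\kappa).$$

By (8), $\omega A$ is of order $H^{1/4}/\sqrt M$, so $\kappa=o(\omega A)$. By (9) and Markov's inequality, the right-hand side is at least $3\omega A/8$ with probability at least $3/32-o(1)\ge1/12$. On this event $-g+\gamma V_k(o)>\gamma V_k(s_0)$. The greedy policy then waits, and $V^\pi(o)=-gH$.

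*Step 8: The loss.* In the present units the errors have size $2\kappa/\sqrt{\alpha M}$, and $\mu=0$. Since $N\le H$, we have $\zeta\le C\kappa$. The Lemma, (14) and $E|W_k(s_0)|\le C\sqrt H$ give $|V^*(s_0)|\le C\kappa H$. Thus $V^*(o)\ge-C\kappa H$, and on the event of Step 7

$$\mathrm{loss}(V_k)\ge(g-C\kappa)H\ge c\,H^{5/4}/\sqrt M .$$

Finally, multiply rewards, errors and values by $\varepsilon\sqrt{\alpha M}/(2\kappa)$. The errors then take values in $\{0,\pm\varepsilon\}$, and the loss is at least $c\,\varepsilon\sqrt\alpha\,H^{5/4}/M^3$. □

**Corollary.** The upper bounds follow from Theorem 1, and the term in $H^{5/4}$ of the lower bound from Theorem 2.

For the term $\varepsilon H$, let the learner choose between two absorbing states. The first pays $\varepsilon/2$ per step and has no errors. The second pays nothing and has two moves, with errors $\varepsilon\eta_k$ and $-\varepsilon\eta_k$ for a random sign $\eta_k$. The learned values tend to $\varepsilon H/2$ and $\varepsilon H$. The greedy policy eventually chooses the second state and loses $\gamma\varepsilon H/2$. The larger of the two lower bounds is at least half their sum. □

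**Theorem 3.** Take a ring of $P=\lceil\sqrt H\rceil$ states. Each state $j$ has two moves, both leading to $j+1$ modulo $P$ with reward 0. Put $\theta=2\pi/P$ and $\lambda=(1+\gamma e^{i\theta})/2=|\lambda|e^{i\phi}$. Then $1-|\lambda|$ is of order $1/H$, and $\phi$ is of order $H^{-1/2}$.

Give the two moves the errors $\pm\eta_ka_k(j)$, where the $\eta_k$ are independent signs and

$$a_k(j)=\tfrac\varepsilon2\big(1+\cos(\theta j+\phi k)\big).$$

The maximum of the two errors is $a_k(j)$, so the iteration is deterministic. By substitution and contraction,

$$V_k(j)=\frac{\varepsilon H}2+B\cos(\theta j+\phi k)+o(1)\quad(k\to\infty),\qquad B=\frac\varepsilon{4(1-|\lambda|)}\ge c\,\varepsilon H .$$

Attach a start state $o$ as in Section 4, with entry to ring state 0 and waiting cost $g=B\phi/2$. As in Step 7,

$$V_k(o)-V_k(0)\ge-\frac\varepsilon2+B\,\mathrm{Re}\Big[\Big(\frac\gamma{2e^{i\phi}-1}-1\Big)e^{i\phi k}\Big]-o(1).$$

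The factor in parentheses is $-2i\phi+O(1/H)$. Hence the right-hand side exceeds $B\phi$ for infinitely many $k$, and for these $k$ the greedy policy waits. Since $V^*(o)=0$, it loses $gH\ge c\,\varepsilon H^{3/2}$. □
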